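# AVERAGE COST MARKOV CONTROL PROCESSES WITH WEIGHTED NORMS: CANONICAL POLICIES FROM A SINGLE CONTRACTION

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short proof of the theorems of Gordienko and Hernández-Lerma on average cost Markov control processes on Borel spaces. The action sets are compact, the cost is nonnegative, lower semicontinuous in the action and dominated by a weight function, and the transition law satisfies their strong continuity, minorization and drift conditions. An explicit rank-one perturbation of the transition law turns the *average cost optimality equation* into the fixed point equation of one contraction. The fixed point gives the optimal average cost, the differential cost and a canonical policy. Invariant measures, ergodic theorems and discounted problems are not used.

2020 *Mathematics Subject Classification*: 93E20, 90C40.

*Key words and phrases*: Markov control processes, average cost optimality equation, weighted norms, contraction mappings.

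**1. Introduction.** Gordienko and Hernández-Lerma [5] studied the long run *average cost* (AC) problem with unbounded costs, under continuity and compactness hypotheses and a combined minorization and drift condition. They obtained an optimality inequality and an AC-optimal stationary policy [5, Theorem 2.6]. Under additional continuity hypotheses they obtained the *average cost optimality equation* (ACOE), with a continuous solution [5, Theorem 2.8]. Their proof combines Kartashov's ergodicity estimates [9], a vanishing discount limit and Ascoli's theorem. See [7, Chapter 10] for later developments.

The simplest earlier proof known to us, under closely related hypotheses, is the *fixed point approach* of Vega-Amaya [12, 13]. There one subtracts from the transition law a minorant $h(x,a)\nu(dy)$, and the remainder defines a contraction for each trial value of the average cost. Finding the correct value is a separate task. In [12] it is done by constructing an invariant measure for every stationary policy, taking the infimum of the resulting average costs, and proving that the corresponding fixed point has $\nu$-integral zero.

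A second method goes back to Ross [11] and Gubenko and Shtatland [6], and reduces the ACOE directly to one contraction. Akian and Gaubert [1] (see also [2, Section III]) found such a reduction for finite models with a renewal state, and Feinberg and Huang [3, 4] extended it to general spaces. These reductions require a minorization valid on the whole space, or a distinguished state with *bounded* expected hitting times. Neither is assumed in [5].

We show that a modification of the Akian–Gaubert transformation works under the hypotheses of [5]. Both theorems then follow from one application of Banach's theorem, with no separate search for the optimal cost. The only other result quoted is the usual measurable selection theorem. Remark 6.2 identifies what is borrowed and what is changed.

Section 2 contains the statements, Section 3 constructs the contraction, and Sections 4 and 5 finish the proofs. Section 6 gives a corollary and some comparisons. The selection theorem is recalled in Section 7.

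**2. The control model and main results.** The state space $X$ and the action space $A$ are Borel spaces. The actions available at $x$ form a nonempty set $A(x)$, and $\mathbb K:=\{(x,a):a\in A(x)\}$ is Borel in $X\times A$. We are given a measurable cost $c:\mathbb K\to\mathbb R$ and a stochastic kernel $Q$ on $X$ given $\mathbb K$. We abbreviate

$$Qu(x,a):=\int_X u(y)\,Q(dy\mid x,a),\qquad \nu(u):=\int_X u\,d\nu ,$$

and likewise for other kernels and measures.

Write $\Delta$ for the set of all policies, randomized and history-dependent ones included. The set $\Delta_0$ of *stationary* policies consists of the measurable maps $f:X\to A$ with $f(x)\in A(x)$ for all $x$. With $E_x^\delta$ denoting expectation under $\delta\in\Delta$ from the initial state $x$, put

$$J_n(\delta,x):=E_x^\delta\sum_{t=0}^{n-1}c(x_t,a_t),\qquad J(\delta,x):=\limsup_{n\to\infty}\frac{J_n(\delta,x)}n,\qquad J^*(x):=\inf_{\delta\in\Delta}J(\delta,x).$$

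ASSUMPTION 2.1. There is a measurable function $v:X\to\mathbb R$ with $\inf_X v>0$ such that, for every $x\in X$:

(a) $A(x)$ is compact;

(b) $c(x,\cdot)$ is lower semicontinuous (l.s.c.) and $0\le c(x,\cdot)\le v(x)$;

(c) $Qu(x,\cdot)$ is finite and continuous on $A(x)$, both for $u=v$ and for every bounded measurable $u$.

ASSUMPTION 2.2. There are a number $\alpha\in[0,1)$ and a probability measure $\nu$ on $X$, with $b:=\nu(v)<\infty$, having the following property. For each $f\in\Delta_0$ some measurable $h_f:X\to[0,1]$ satisfies

$$Q(\cdot\mid x,f(x))\ge h_f(x)\,\nu(\cdot),\qquad Qv(x,f(x))\le \alpha v(x)+h_f(x)\,b\qquad\forall x\in X.$$

These are Assumptions 2.2 and 2.4(a),(b) of [5]. Let $\Phi_v$ be the Banach space of measurable functions $u:X\to\mathbb R$ with $\|u\|_v:=\sup_X|u|/v<\infty$.

THEOREM 2.3. *Under Assumptions* 2.1 *and* 2.2 *there are* $\varrho^*\ge0$, $\phi^*\in\Phi_v$ *and* $f^*\in\Delta_0$ *such that, for all* $x\in X$:

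(a) *the ACOE holds and* $f^*$ *attains the minimum in it, that is,*

$$\varrho^*+\phi^*(x)=\min_{a\in A(x)}\big[c(x,a)+Q\phi^*(x,a)\big]=c(x,f^*(x))+Q\phi^*(x,f^*(x));\tag{2.1}$$

(b) $J(f^*,x)=J^*(x)=\varrho^*$.

A policy satisfying (2.1) is called *canonical*.

For the second theorem, let $d_1,d_2$ be the metrics of $X$ and $A$, and give $\mathbb K$ the metric $d:=\max\{d_1,d_2\}$. For a signed measure $\mu$, put $\|\mu\|_v:=\int v\,d|\mu|$. The next hypothesis is Assumption 2.7 of [5].

ASSUMPTION 2.4. (a) The map $x\mapsto A(x)$ is continuous in the Hausdorff metric $d_H$.

(b) For each $x\in X$ there are nondecreasing functions $\psi_x^c,\psi_x^Q:[0,\infty)\to[0,\infty)$, tending to $0$ at $0$, such that

$$|c(k)-c(k')|\le\psi_x^c(d(k,k')),\qquad \|Q(\cdot\mid k)-Q(\cdot\mid k')\|_v\le\psi_x^Q(d(k,k'))$$

for all $k\in\{x\}\times A(x)$ and $k'\in\mathbb K$.

THEOREM 2.5. *Under Assumptions* 2.1, 2.2 *and* 2.4, *the function* $\phi^*$ *of Theorem* 2.3 *is continuous.*

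Remark 2.6. Theorem 2.3 contains [5, Theorem 2.6], with equality in place of the inequality. Theorems 2.3 and 2.5 together contain [5, Theorem 2.8]. Two hypotheses of [5] are not used: positive Harris recurrence (Assumption 2.3 there) and $\inf_f\nu(h_f)>0$ (Assumption 2.4(c) there).

**3. Lemmas on a perturbed transition law.** Assumptions 2.1 and 2.2 are in force from now on. Multiplying $v$ by a large constant preserves all the assumptions and the set $\Phi_v$. We therefore suppose that

$$(1-\alpha)v\ge1.\tag{3.1}$$

Every $(x,a)\in\mathbb K$ has the form $(x,f(x))$ with $f\in\Delta_0$: take any stationary policy (one exists by Proposition 7.1) and change its value at the single point $x$. Hence for each $(x,a)$ there is a *number* $h\in[0,1]$ with

$$Q(\cdot\mid x,a)\ge h\nu,\qquad Qv(x,a)\le\alpha v(x)+hb.\tag{3.2}$$

Define

$$\widehat Q(\cdot\mid x,a):=Q(\cdot\mid x,a)+\frac{v(x)-1-Qv(x,a)}{1+b}\,\nu(\cdot),\qquad \lambda:=\frac{\alpha+b}{1+b}<1.\tag{3.3}$$

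For $w\in\Phi_v$ put $r(w):=\nu(w)/(1+b)$. Integrating $w$ against (3.3) gives

$$\widehat Qw(x,a)=Q\big(w-r(w)v\big)(x,a)+r(w)\big(v(x)-1\big).\tag{3.4}$$

LEMMA 3.1. *For every* $(x,a)\in\mathbb K$, *the measure* $\widehat Q(\cdot\mid x,a)$ *is nonnegative and* $\widehat Qv(x,a)\le\lambda v(x)$.

Proof. We omit the arguments $x,a$. By (3.2) and (3.1),

$$v-1-Qv\ \ge\ (1-\alpha)v-1-hb\ \ge\ -h(1+b),$$

so $\widehat Q\ge Q-h\nu\ge0$. Since $Qv\le\alpha v+b$, we also have

$$\widehat Qv=\frac{Qv+b(v-1)}{1+b}\le\frac{\alpha v+b+bv-b}{1+b}=\lambda v.\qquad∎$$

LEMMA 3.2. *For each* $w\in\Phi_v$, *the minimum in*

$$Tw(x):=\min_{a\in A(x)}\big[c(x,a)+\widehat Qw(x,a)\big],\qquad x\in X,$$

*is attained by a stationary policy. The operator* $T$ *is a contraction of* $\Phi_v$ *into itself with modulus* $\lambda$.

Proof. If $u\in\Phi_v$ is nonnegative, then $Qu(x,\cdot)=\sup_nQ(u\wedge n)(x,\cdot)$ is l.s.c. by Assumption 2.1(c). The same holds for any $u\in\Phi_v$, because $u+\|u\|_vv\ge0$ and $Qv(x,\cdot)$ is continuous. By (3.4), the measurable function $c+\widehat Qw$ is thus l.s.c. in $a$. Proposition 7.1 provides the minimizing policy and the measurability of $Tw$. Finally, Lemma 3.1 gives

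$$|Tw|\le(1+\lambda\|w\|_v)\,v,\qquad |Tw-Tw'|\le\sup_a\widehat Q|w-w'|\le\lambda\|w-w'\|_v\,v.\qquad∎$$

**4. Proof of Theorem 2.3.** (a) Let $w^*\in\Phi_v$ be the fixed point of $T$, and let $f^*\in\Delta_0$ attain the minimum in $Tw^*$. Set

$$\varrho^*:=r(w^*),\qquad \phi^*:=w^*-\varrho^*v\in\Phi_v.$$

By (3.4), the equation $w^*=Tw^*$ reads

$$\phi^*(x)+\varrho^*v(x)=\min_{a\in A(x)}\big[c(x,a)+Q\phi^*(x,a)\big]+\varrho^*\big(v(x)-1\big),$$

with the minimum attained at $f^*(x)$. Cancelling $\varrho^*v(x)$ gives (2.1).

(b) This is the standard verification argument. Fix $\delta\in\Delta$ and $x\in X$. From $Qv\le\alpha v+b$ we get, by induction,

$$E_x^\delta v(x_t)\le v(x)+\frac b{1-\alpha}\qquad\forall t\ge0.$$

Hence $E_x^\delta|\phi^*(x_t)|$ is bounded in $t$. By (2.1),

$$E_x^\delta c(x_t,a_t)\ge\varrho^*+E_x^\delta\phi^*(x_t)-E_x^\delta\phi^*(x_{t+1}),$$

with equality when $\delta=f^*$. Summing over $t<n$, dividing by $n$ and letting $n\to\infty$ yields $J(\delta,x)\ge\varrho^*=J(f^*,x)$. In particular $\varrho^*\ge0$, since $c\ge0$. ∎

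**5. Proof of Theorem 2.5.** Fix $x\in X$, and put $g:=c+Q\phi^*$ and $\psi:=\psi_x^c+\|\phi^*\|_v\psi_x^Q$. Assumption 2.4(b) gives

$$|g(k)-g(k')|\le\psi(d(k,k')),\qquad k\in\{x\}\times A(x),\ k'\in\mathbb K.$$

For $x'\in X$, let $s:=\max\{d_1(x,x'),\,d_H(A(x),A(x'))\}$. Each point of either of the compact sets $\{x\}\times A(x)$ and $\{x'\}\times A(x')$ lies within distance $s$ of a point of the other. The minima of $g$ over these two sets therefore differ by at most $\psi(s)$. By (2.1), this says that $|\phi^*(x)-\phi^*(x')|\le\psi(s)$. As $x'\to x$, Assumption 2.4(a) gives $s\to0$, and so $\psi(s)\to0$. ∎

**6. A corollary and concluding remarks.** Banach's theorem also supplies uniqueness and an approximation scheme.

COROLLARY 6.1. *Suppose that Assumptions* 2.1 *and* 2.2 *hold, with* $v$ *scaled as in* (3.1).

(a) *If* $(\varrho,\phi)\in\mathbb R\times\Phi_v$ *solves the ACOE, then* $\varrho=\varrho^*$ *and* $\phi-\phi^*$ *is constant.*

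(b) *The iterates* $w_n:=T^n0$ *satisfy*

$$|r(w_n)-\varrho^*|\le\frac{\lambda^n}{1-\lambda},\qquad \|w_n-r(w_n)v-\phi^*\|_v\le\frac{2\lambda^n}{1-\lambda}.$$

Proof. (a) After adding a constant to $\phi$, we may assume that $\nu(\phi)=\varrho$. Then $w:=\phi+\varrho v$ has $r(w)=\varrho$, and (3.4) shows that $Tw=w$. Hence $w=w^*$, which gives $\varrho=\varrho^*$ and $\phi=\phi^*$.

(b) Since $\|T0\|_v\le1$, we have $\|w_n-w^*\|_v\le\lambda^n/(1-\lambda)$. Now use the linearity of $r$ and the bound $|r(w)|\le\|w\|_v$. ∎

Remark 6.2. The substitution $w=\phi+\varrho v$ and the rank-one form of (3.3) are due to Akian and Gaubert [1]; see [2, Definition 6 and Lemma 3]. In our notation, they take $\nu$ to be a point mass and divide by $b$. Their kernel maps $v$ to $v-1$, so it contracts in $\|\cdot\|_v$ only when $v$ is bounded.

Here $\nu$ is a general minorizing measure and the denominator is $1+b$. This makes $\widehat Qv$ a convex combination of $v-1$ and $Qv$. The constant in the drift inequality then cancels, and the contraction holds for unbounded $v$ too. We have not found this form of the transformation in the literature. The semicontinuity argument in Lemma 3.2, the verification in Section 4 and the estimate in Section 5 are standard; compare [5, Lemmas 4.2, 5.2 and 6.1].

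Remark 6.3. That the ACOE can be solved without equicontinuity is known in related settings [7, 12]. Compared with [12], the present proof removes the analysis of the individual stationary policies, the prior identification of $\varrho^*$, and the proof that the fixed point has $\nu$-integral zero. Also, $h$ does not occur in the definition of $T$. So we need no measurable or continuous choice of $h$ on $\mathbb K$, and the policy-dependent functions $h_f$ of [5] can be used as they are.

Remark 6.4. Our hypotheses are strictly weaker than those of [5]. Let $X=\{0,1\}$, with one action and zero cost, and let the chain alternate between the two states. Assumptions 2.1 and 2.2 hold with $v(0)=2$, $v(1)=1$, $\alpha=1/2$, $\nu$ the point mass at $0$, and $h_f$ the indicator of $\{1\}$. However, every minorization of this chain satisfies $h_f(x)\nu(\{x\})\le Q(\{x\}\mid x)=0$, so Assumption 2.4(c) of [5] fails. The chain is periodic, so the geometric ergodicity used in [5] fails as well.

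**7. Appendix.** We have used the following classical result; see [8, Theorem 2] or [10, Corollary 4.3].

PROPOSITION 7.1. *Let* $X$ *and* $A$ *be Borel spaces, and let* $\mathbb K\subset X\times A$ *be a Borel set whose sections* $A(x)$ *are nonempty and compact. Let* $g:\mathbb K\to\mathbb R$ *be measurable, with* $g(x,\cdot)$ *l.s.c. on* $A(x)$ *for each* $x$. *Then there is a measurable* $f:X\to A$ *such that*

$$f(x)\in A(x),\qquad g(x,f(x))=\min_{a\in A(x)}g(x,a)\qquad\forall x\in X.$$

*In particular, the minimum is a measurable function of* $x$.

## References

[1] M. Akian and S. Gaubert, *Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial*, arXiv:1310.4953, 2013.

[2] M. Akian, S. Gaubert, Z. Qu and O. Saadi, *Solving ergodic Markov decision processes and perfect information zero-sum stochastic games by variance reduced deflated value iteration*, Proc. IEEE Conf. Decision and Control, 2019; arXiv:1909.06185.

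[3] E. A. Feinberg and J. Huang, *On the reduction of total-cost and average-cost MDPs to discounted MDPs*, Naval Res. Logist. 66 (2019), 38–56; arXiv:1507.00664.

[4] —, —, *Reduction of total-cost and average-cost MDPs with weakly continuous transition probabilities to discounted MDPs*, Oper. Res. Lett. 46 (2018), 179–184; arXiv:1711.06803.

[5] E. Gordienko and O. Hernández-Lerma, *Average cost Markov control processes with weighted norms: existence of canonical policies*, Appl. Math. (Warsaw) 23 (1995), 199–218.

[6] L. G. Gubenko and E. S. Shtatland, *On controlled, discrete-time Markov decision processes*, Theory Probab. Math. Statist. 7 (1975), 47–61.

[7] O. Hernández-Lerma and J. B. Lasserre, *Further Topics on Discrete-Time Markov Control Processes*, Springer, New York, 1999.

[8] C. J. Himmelberg, T. Parthasarathy and F. S. Van Vleck, *Optimal plans for dynamic programming problems*, Math. Oper. Res. 1 (1976), 390–394.

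[9] N. V. Kartashov, *Inequalities in theorems of ergodicity and stability of Markov chains with common phase space. I, II*, Theory Probab. Appl. 30 (1985), 247–259, 507–515.

[10] U. Rieder, *Measurable selection theorems for optimization problems*, Manuscripta Math. 24 (1978), 115–131.

[11] S. M. Ross, *Arbitrary state Markovian decision processes*, Ann. Math. Statist. 39 (1968), 2118–2122.

[12] O. Vega-Amaya, *The average cost optimality equation: a fixed point approach*, Bol. Soc. Mat. Mexicana (3) 9 (2003), 185–195.

[13] —, *Solutions of the average cost optimality equation for Markov decision processes with weakly continuous kernel: the fixed-point approach revisited*, J. Math. Anal. Appl. 464 (2018), 152–163.
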